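\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\gtua}{\textsf{GTUA}\xspace}
\newcommand{\la}{\textsf{LA}\xspace}
\newcommand{\gbs}{\textsf{GBS}\xspace}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\btp}{\widetilde{\mathbf{p}}}
\newcommand{\Np}{\mathcal{N}_p}
\newcommand{\Nc}{\mathcal{N}_c}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Analysis for Detecting Malicious EVs\\ with Untrusted Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group testing can locate malicious drivers in a vehicle-to-grid (V2G) system with few measurements, especially when predictions of their behavior are available. Wu, Wang and Li proposed such a scheme, \gtua, and bounded its regret in terms of the prediction error. We give a short, self-contained proof of their bound, for the same algorithm and with the same constants. Its main step compares each split of a testing tree with the split obtained by moving one user. We take logarithms to base $2$ and use their tightness gap as they define it. Both choices matter: the bound is false with natural logarithms, and it is false with their smaller estimate $2+6/\log(n/d)$ of the gap. For that estimate we prove the bound with an extra term $6d$, whose order is optimal. Here $n$ is the number of drivers and $d$ is the expected number of malicious ones.
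\end{abstract}

\section{Introduction}
A V2G system depends on electric vehicles (EVs) returning the energy that their drivers have promised. One sensor at a substation can tell whether a chosen group of EVs contains a driver who breaks this promise, so finding all such drivers is a group testing problem. Charging records suggest whom to suspect, but predictions made from them by machine learning (ML) may be wrong. The \gtua algorithm of Wu, Wang and Li~\cite{wwl} therefore follows a prediction only when it reaches a safety threshold. This paper concerns their main result, the regret bound~\cite[Theorem~1]{wwl}.

\subsection{Previous Work}
The proof in~\cite{wwl}, the only one we know, rests on three imported results: the analysis of the Laminar Algorithm (\la) by Li et al.~\cite{li}, Hwang's bound for Generalized Binary Splitting (\gbs)~\cite{hwang}, and an entropy lower bound. The difficulty lies in the first, which needs the depths of the leaves in a maximum-entropy testing tree. Doger and Ulukus~\cite[Section~III-D]{doger} bound these depths by treating every split as exact, and they point out that this neglects quantization errors. Their rigorous bounds, like those of Kealy, Johnson and Piechocki~\cite{kealy}, are for different algorithms built on Shannon--Fano trees.

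Several ideas below have earlier sources. Charging tests to the paths of malicious users comes from~\cite{li}, and our count of the trees resembles those in~\cite{kealy,doger}. Moving one item across a best split is a classical device for weight-balanced trees~\cite{rissanen,horibe}. Our lower bound is a coding form of the monotonicity principle of Yao and Hwang~\cite{yao}. The last step, which bounds the contributions of the two pools, is that of~\cite{wwl}.

\subsection{Contributions}
(1) We prove the regret bound (Theorem~\ref{thm:main}) by elementary arguments. A one-user exchange handles \la, quantization included, and a one-step induction handles \gbs. The only outside result used is that a binary prefix code has expected length at least the entropy of its source~\cite[Theorem~5.3.1]{ct}. (2) We show that the statement in~\cite{wwl} does not hold under every reading offered there (Theorem~\ref{thm:limits}). The divergence, given there in base $e$, must be taken in base $2$. Moreover, a term of order $d$ must be added if the tightness gap is replaced by its estimate in~\cite[Lemma~4]{wwl}.

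\section{Problem Formulation}
\textbf{Detection Model.} Each user $i\in\{1,\dots,n\}$ is malicious ($X_i=1$) with probability $p_i$, independently of the others, and $d\coloneqq\sum_i p_i$. A test on a set of users is positive exactly when the set contains a malicious user. An algorithm chooses its tests adaptively and must identify every $\mathbf X\in\{0,1\}^n$ correctly. We write $\log$ for $\log_2$ and set
\[
\Lambda\coloneqq\sum_i p_i\log\frac1{p_i}.
\]
In sums of this kind, terms with $p_i=0$ are zero.

\subsection{Untrusted ML Predictions}
The algorithm receives advice $\btp\in[0,1]^n$ with $\sum_i\tp_i=d$. The error of the advice is $D_{\mathrm{KL}}(\bp,\btp)\coloneqq\sum_i p_i\log(p_i/\tp_i)$.

\subsection{Performance Benchmarks}
Let $T^*(\bp)$ be the least expected number of tests of an algorithm that knows $\bp$.\footnote{If all $p_i\in(0,1)$, correctness on every input is the same as correctness with probability one. On the boundary the former is needed: otherwise $\bp=\btp\in\{0,1\}^n$ gives $T^*=0$, and the regret bound with $\eta=1/n$ would allow no tests at all.} Let $\overline T(\bp)\coloneqq2\Lambda+6d$ be the guarantee for \la used in~\cite[Lemma~3]{wwl}.

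\begin{definition}[Tightness gap and regret~\cite{wwl}]
The \emph{tightness gap} $\kappa(\la)$ is the least $\kappa\ge1$ with
\[
\sup_{\bp\in[0,1]^n}\overline T(\bp)\le\kappa\sup_{\bp\in[0,1]^n}T^*(\bp).
\]
If an algorithm uses $T$ tests, its \emph{expected $\kappa$-regret} is the supremum of $\E[T]-\kappa T^*(\bp)$ over the pairs $(\bp,\btp)$ that obey the given error bounds.
\end{definition}

Since $\overline T(1,\dots,1)=6n$ and individual testing gives $T^*\le n$, we have
\begin{equation}\label{eq:kappa}
\kappa(\la)\ge6.
\end{equation}
The smaller estimate $2+6/\log(n/d)$ in~\cite[Lemma~4]{wwl} comes from restricting both suprema to a fixed $d$. Our results address both values.

\section{Detecting Malicious Users with \gtua}
Given a threshold $\eta\in[1/n,1]$, \gtua runs \la on the pool $\Np\coloneqq\{i:\tp_i\ge\eta\}$ and \gbs on the complementary pool $\Nc$. We recall the two procedures from~\cite[Appendix~A]{wwl}.

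\medskip\noindent\textbf{Procedure \la.} Put $Q(S)\coloneqq\prod_{i\in S}(1-\tp_i)$, and build a forest as follows.
\begin{itemize}
\item \emph{Roots.} Among the nonempty sets of users not yet placed, take a set $S$ with $Q(S)$ closest to $1/2$ as the next root. Repeat until all users are placed.
\item \emph{Splits.} A node $S$ with $|S|\ge2$ has children $L$ and $R=S\setminus L$, where $L\subseteq S$ has $Q(L)$ closest to $(1+Q(S))/2$.
\end{itemize}
The procedure tests all roots, and both children of each positive internal node. We break ties in favor of smaller sets, so a user with $\tp_i=1$ is a root by itself. In all other trees $0<\tp_i<1$, and hence all children are nonempty.

\medskip\noindent\textbf{Procedure \gbs.} While $m$ users are unresolved and $k\ge1$ of them are malicious, test a group of $\min\{m,2^\alpha\}$ of these users, where $\alpha=\max\{0,\lceil\log\frac{m-k+1}{k}\rceil\}$. A negative group is cleared. In a positive group, binary search finds one malicious user.

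As in~\cite[Lemma~5]{wwl}, \gbs is given the number of malicious users in its pool. If this number is unavailable, one can take the group to be all unresolved users and stop when none remain. Our proof covers this variant too.

\subsection{Warm-Up: What If Every Split Were Exact?}
Call $1/Q(S)-1$ the \emph{odds} of $S$. A root with $Q(S)=1/2$ has odds $1$. If $Q(L)=(1+Q(S))/2$, then each child has at most half the odds of $S$. With exact choices, user $i$ would thus lie at depth at most $\log(1/\tp_i)$. This is essentially the calculation in~\cite{doger}. The obstacle is that exact choices seldom exist.

\subsection{Our Solution: Leaving One User Out}
A best split cannot be improved by moving one user $j$ to the other side. We show that, as a result, the odds \emph{computed without $j$} shrink by a factor of at least $2-\tp_j$ along the path toward $j$. Taking $j$ to be the least suspected user in the parent of a leaf gives the following bound, proved in Appendix~\ref{app:lemmas}.

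\begin{lemma}\label{lem:forest}
The forest of \la has at most $3d+1$ roots, and each leaf $\{i\}$ has depth $D_i\le\log(1/\tp_i)+1.05$.
\end{lemma}

\section{Theoretical Results}
From now on, $T$ is the number of tests used by \gtua.

\subsection{Expected Regret Analysis}
\begin{theorem}[Expected $\kappa(\la)$-regret]\label{thm:main}
Let $n\ge d\ge e$. Suppose that $\sum_{i\in\Np}p_i\log(p_i/\tp_i)\le\varepsilon_p$ and $\sum_{i\in\Nc}p_i\log(p_i/\tp_i)\le\varepsilon_c$. Then the expected $\kappa(\la)$-regret of \gtua is at most
\[
B\coloneqq2\min\{d\log(1/\eta),\,\varepsilon_p\}+2\min\{d\log n,\,\varepsilon_c+d\log(\eta n)\}.
\]
Moreover, for every $\kappa\ge2$, its expected $\kappa$-regret is at most $B+6d$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $\varepsilon_p$ and $\varepsilon_c$ equal to the two sums gives
\[
B\le2\min\{D_{\mathrm{KL}}(\bp,\btp)+d\log(\eta n),\ d\log(n/\eta)\},
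\]
which yields the trade-off announced in~\cite{wwl} for either value of the gap.

\begin{corollary}[Consistency and robustness]
For $\eta=\Theta(1/n)$ and any $\kappa\ge2$, the expected $\kappa$-regret of \gtua is at most $O(d)$ under exact advice and at most $O(d\log n)$ under arbitrary advice.
\end{corollary}

The next result, proved in Appendix~\ref{app:limits}, shows that the term $6d$ cannot be replaced by $o(d)$ and that base $e$ cannot replace base $2$. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:limits}
Let $\eta=1/n$.
\begin{enumerate}
\item[(a)] If $d\ge100$ is even, $n\ge2^{30}d$ and $\kappa\le2+6/\log(n/d)$, then some instance has $\E[T]-\kappa T^*(\bp)\ge B+d/10$.
\item[(b)] If $\varepsilon_p$ and $\varepsilon_c$ are measured with natural logarithms, then for every constant $\kappa$ some instance has $\E[T]-\kappa T^*(\bp)>B$.
\end{enumerate}
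\end{theorem}

\section{Conclusion}
The regret bound for \gtua follows from one local property of each procedure. No split of \la is improved by moving a single user, and every negative group in \gbs clears at least a $1/(2k)$ fraction of the unresolved users. For $\kappa=2$, the best coefficient of the additive term in $d$ lies between $1/10$ and $6$. We have not determined it.

\appendix
\section{Useful Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
\emph{Roots.} At most one root has $Q(S)>2/3$, since the union of two such roots would have been a better choice than the earlier one. Every other root has $\sum_{i\in S}\tp_i\ge1-Q(S)\ge1/3$. So there are at most $3d+1$ roots.

\emph{Depth.} We may assume $D_i=t+1\ge1$. Let $S_0\supset\dots\supset S_t$ be the path from the root to the parent of $\{i\}$. Choose $j\in S_t$ with $\tp_j$ least, and put
\[
x\coloneqq1-\tp_j,\qquad y_k\coloneqq\frac1{Q(S_k\setminus\{j\})}-1 .
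\]
We claim that
\begin{equation}\label{eq:odds}
y_0\le x,\qquad (1+x)\,y_{k+1}\le y_k\quad(0\le k<t),\qquad y_t\ge\tp_i/x .
\end{equation}

For the first inequality, let $c=Q(S_0\setminus\{j\})$. By the root rule, $cx$ is at least as close to $1/2$ as $c$ is. Hence $c+cx\ge1$, which says $y_0\le x$.

For the second, let $L,R$ be the children of $S_k$, and put $a=Q(L\setminus\{j\})$ and $b=Q(R\setminus\{j\})$. Then $y_k=1/(ab)-1$. The split aims at the value $(1+abx)/2$, and the two candidates $L\setminus\{j\}$ and $L\cup\{j\}$ have values $a>ax$.
\begin{itemize}
\item If $j\in R$, then $a$ was chosen, so $a+ax\le1+abx$. Dividing by $ab$ and subtracting $1+x$ gives $(1+x)(1/b-1)\le y_k$. Here $1/b-1=y_{k+1}$.
\item If $j\in L$, then $ax$ was chosen, so $a+ax\ge1+abx$. Thus $1-a\le ax(1-b)\le1-b$, so $b\le a$ and $y_k\ge1/a^2-1\ge2(1/a-1)=2y_{k+1}$.
\end{itemize}

For the third, the choice of $j$ ensures that $S_t\setminus\{j\}$ contains a user with prediction at least $\tp_i$. So $y_t\ge\tp_i/(1-\tp_i)\ge\tp_i/x$.

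Chaining~\eqref{eq:odds} gives $\tp_i(1+x)^t\le x^2\le\left(\frac{1+x}2\right)^4$. With $u=t-4$, this reads
\[
\tp_i\,(2-\tp_j)^{u}\le\tfrac1{16}.
\]
If $u\le0$, then $(2-\tp_j)^u\ge2^u$. If $u\ge1$, then $\tp_j\le\tp_i\le1/16$, and $u\le(3/2)^u\le(2-\tp_j)^u$ shows that $u\tp_j\le1/16$. Bernoulli's inequality then gives $(2-\tp_j)^u\ge2^u(1-u\tp_j/2)\ge\frac{31}{32}2^u$. In both cases $2^t\tp_i\le32/31<2^{0.05}$, as required.
\end{proof}

\begin{lemma}\label{lem:gbs}
On $m\ge1$ users of whom $k$ are malicious, \gbs uses at most $1+2k\log m$ tests.
\end{lemma}
\begin{proof}
We use induction on $m$. If $k=0$ or $m=1$, at most one test is made. Otherwise the group has at least $\max\{1,(m-k+1)/k\}\ge m/(2k)$ users. A negative group costs one test and multiplies $m$ by at most $1-1/(2k)\le e^{-1/(2k)}$, which lowers $2k\log m$ by more than $1$. A positive group lowers $k$ by one and costs at most $1+\lceil\log m\rceil\le\log(4(m-1))\le2\log m$ tests.
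\end{proof}

\begin{lemma}\label{lem:lower}
$T^*(\bp)\ge\Lambda$ and $T^*(\bp)\ge d+\Lambda/3$.
\end{lemma}
\begin{proof}
Let $h$ be the binary entropy function. We first show that $T^*(\bp)\ge\sum_ih(r_i)$ whenever $0\le r_i\le p_i$ for all $i$. Write $X_i=Y_i\vee Z_i$, where all the bits $Y_i,Z_i$ are independent and $\Pr[Y_i=1]=r_i$. Condition on $F=\{i:Z_i=1\}$, and run an optimal algorithm on $\mathbf X$. Encode $\mathbf Y$ by the outcomes of the tests that avoid $F$, followed by $(Y_i)_{i\in F}$.

Tests that meet $F$ are positive. A decoder can therefore replay the algorithm until it stops, read $|F|$ more bits, and recover $\mathbf Y$, so this is a prefix code. Each malicious user is the only malicious member of some test, since otherwise making that user honest would change no outcome. Hence at least $|F|$ tests meet $F$, and the length of the codeword is at most the number of tests. The entropy bound for prefix codes, averaged over $F$, proves the claim.

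Taking $r_i=p_i$ gives $T^*(\bp)\ge\Lambda$. For the other bound, take $r_i=\min\{p_i,1/2\}$. It suffices to check that $h(r_i)\ge p_i+\frac13p_i\log(1/p_i)$. For $p_i\le1/2$, this follows from $(1-p)\log\frac1{1-p}\ge p$, which holds on $[0,1/2]$ by concavity. For $p_i>1/2$, it follows from $h(r_i)=1$ and $\frac13p\log\frac1p\le p\ln\frac1p\le1-p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\la makes one test per root and two per positive internal node. Every such node is a proper ancestor of a malicious leaf, so there are at most $\sum_{i\in\Np}X_iD_i$ of them. Lemmas~\ref{lem:forest} and~\ref{lem:gbs} give
\[
\E[T]\le(3d+1)+2\sum_{i\in\Np}p_i\Big(\log\frac1{\tp_i}+1.05\Big)+1+2\sum_{i\in\Nc}p_i\log n .
\]
Since $d\ge e$, we have $5.1d+2\le6d$, and therefore
\[
\E[T]-(2\Lambda+6d)\le2\sum_{i\in\Np}p_i\log\frac{p_i}{\tp_i}+2\sum_{i\in\Nc}p_i\log(np_i)\le B .
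\]
The last step uses $p_i/\tp_i\le1/\eta$ on $\Np$, both $np_i\le n$ and $np_i\le(p_i/\tp_i)\,\eta n$ on $\Nc$, and $1/n\le\eta\le1$.

By Lemma~\ref{lem:lower} and~\eqref{eq:kappa}, we have $2\Lambda+6d\le6T^*(\bp)\le\kappa(\la)T^*(\bp)$, which proves the first assertion. The second follows from $2\Lambda\le2T^*(\bp)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
\begin{proof}
Let $M$ and $d$ be even, with $d\ge100$ and $n\ge Md$. Give $Md$ users the prediction $1/M$ and all others the prediction $0$. As long as enough users remain, each root has the size $s$ for which $(1-1/M)^s$ is closest to $1/2$. Since $(1-1/M)^{M/2}\ge1/2>(1-1/M)^M$, we have $M/2\le s\le M$.

Choose a deepest leaf in each of the first $d$ trees. Set $p_i=1$ for these $d$ users and $p_i=0$ for all others. We may take $\varepsilon_p=d\log M$ and $\varepsilon_c=0$, so that $B=2d\log M$. Also $T^*(\bp)\le d+1$: test the $d$ chosen users individually and the rest as one group, falling back on individual tests if that group is positive.

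(a) Take $M=12$. Since $(11/12)^7\approx0.544$ and $(11/12)^8\approx0.499$, there are $3d/2$ roots, each of size $8$. The first split aims at a value of about $0.749$. As $(11/12)^3\approx0.770$ and $(11/12)^4\approx0.706$, the children have sizes $3$ and $5$. A binary tree with five leaves has height at least $3$, so the chosen leaves have depth at least $4$. Thus $T\ge3d/2+8d$, whereas $B<7.17d$ and $\kappa\le2.2$. It follows that
\[
\E[T]-\kappa T^*(\bp)-B\ge9.5d-2.2(d+1)-7.17d=0.13d-2.2\ge d/10 .
\]

(b) The chosen leaves have depth at least $\log s$, so $T\ge2d\log_2(M/2)$. With natural logarithms, $B\le2d\ln M$. For large $M$ we get $T>\kappa(d+1)+B$.
\end{proof}

\end{document}
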